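# Dimension-free Regret for Black-box Metrics of Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box metrics that are, up to a slack, unknown monotone convex functions of $K$ known convex surrogate losses. The metric may change adversarially between rounds, and each round reveals one noisy value. We give an algorithm whose regret over $T$ rounds is $\tilde O(K^{5/2}\sqrt T+K^2\sum_t\bar\epsilon_t)$ with high probability, where $\bar\epsilon_t$ is the unknown slack in round $t$. The bound has no dependence on the number of model parameters and needs no smoothness, Lipschitz or conditioning assumption. For a fixed metric, it yields a single model that is approximately globally optimal. We also show that the problem cannot be reduced to convex optimization in $\mathrm{poly}(K)$ variables. Our analysis instead rests on a new exploration inequality for convex functions whose subgradients lie in a low-dimensional subspace that varies arbitrarily from point to point.

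## 1. Introduction

We ask how much it costs to optimize a metric that can only be measured by trying a model. A live experiment is a typical example. Each trial gives a noisy reading, poor trials are paid for, and the preferences behind the metric can drift.

Jiang et al. (2020) proposed modeling such a metric as an unknown monotone function $\psi$ of $K$ convex surrogate losses, plus a slack. The appeal is that the cost should then be governed by $K$, however large the number $d$ of model parameters. They proved convergence to an approximate stationary point for a fixed metric, assuming smooth surrogates and either direct control over the surrogate values or well-conditioned perturbations.

We show that this reduction in cost holds globally, under noisy feedback and against a changing metric, whenever $\psi$ is convex. The difficulty is that $\psi$ can only be evaluated at surrogate profiles that some model attains. These profiles may form a thin, non-convex set, so a $K$-dimensional bandit algorithm will request values that no model can provide.

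Our strategy is to maintain weights over a finite set of anchor models and to probe the metric at averages of their parameters. Although the anchors may span a very large space, we show that some average is always informative enough to pay for its regret.

Our contributions are:

1. A regret bound of $\tilde O(K^{5/2}\sqrt T)$ for arbitrary bounded convex surrogates and adversarial, non-smooth links $\psi_t$, with automatic adaptation to the slack. To our knowledge, this is the first $\mathrm{poly}(K)\sqrt T$ bound for the problem that is independent of $d$.
2. An exploration inequality that depends only on the pointwise rank of a family of subgradients.
3. An example showing that the problem can be exponentially harder than convex optimization in $K$ variables when exact values are available.

The guarantees concern regret and metric evaluations. The algorithm is not computationally efficient.

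## 2. Related Work

Besides Jiang et al. (2020), the closest work on black-box metrics is that of Hiranandani et al. (2021). They prove global guarantees for a fixed smooth concave function of the confusion matrix, using randomized classifiers to make the feasible set convex. We allow changing, non-smooth metrics, and every evaluation is made on a single model.

Without slack, our problem is an instance of adversarial bandit convex optimization. Bubeck and Eldan (2016) obtained regret $\mathrm{poly}(d,\log T)\sqrt T$, Lattimore (2020) obtained $\tilde O(d^{5/2}\sqrt T)$, and Bakhtiari et al. (2026) obtained the current rate $\tilde O(d^{3/2}\sqrt T)$. Our bound improves on the last when $d\gg K^{5/3}$. Treating a grid of surrogate profiles as independent arms removes $d$, but the exponent of $T$ then tends to one as $K$ grows. Linear links give a linear bandit, with regret $\tilde O(K\sqrt T)$ (Bubeck et al., 2012).

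Composite losses with a scalar inner map have also been studied. Lattimore (2021) treats an unknown linear inner map. Saha et al. (2021) treat a known inner map that changes each round and obtain $\tilde O(\min\{\sqrt{dT},T^{3/4}\})$. Our inner map has $K$ nonlinear outputs.

The passage from an exploration inequality to a regret bound uses established ideas. These are the information ratio (Russo and Van Roy, 2014; Bubeck et al., 2015), grouping losses by their optimal values (Lattimore, 2020), and exploration by optimization (Lattimore and György, 2021). We use a square-root potential following Foster et al. (2022), and optimize over the weight update in the spirit of Xu and Zeevi (2023). The new ingredient is Theorem 5.

## 3. Problem Setup and High-level Approach

Let $\Theta\subseteq\mathbb R^d$ be a non-empty convex set. Let $\boldsymbol\ell=(\ell_1,\dots,\ell_K)$ consist of known bounded convex functions $\ell_k:\Theta\to\mathbb R_+$. Their upper bounds will not enter the results.

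### 3.1 Metrics as Functions of Surrogates

Define the convex class

$$\mathcal F=\{\psi\circ\boldsymbol\ell\;:\;\psi:\mathbb R_+^K\to\mathbb R\text{ is convex and non-decreasing, and }0\le\psi\circ\boldsymbol\ell\le1\text{ on }\Theta\}.$$

In round $t$, an adversary who knows the past chooses $f_t\in\mathcal F$, a slack $\bar\epsilon_t\ge0$, and a metric $M_t:\Theta\to[0,1]$ with $|M_t-f_t|\le\bar\epsilon_t$. The learner sees none of these. It plays $\theta^t\in\Theta$ and observes $Y_t\in[0,1]$ with conditional mean $M_t(\theta^t)$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^TM_t(\theta^t)-\inf_{\theta\in\Theta}\sum_{t=1}^TM_t(\theta).$$

**Example 1 (Fairness).** Let $\ell_k$ be the hinge loss on group $k$. The class includes suitably scaled worst-group losses $\max_k(w_{t,k}\ell_k+b_{t,k})$ with unknown, changing priorities $w_{t,k}\ge0$.

**Example 2 (G-mean).** If class-wise losses are scaled to stay below a constant smaller than one, the class includes $1-\prod_k(1-\ell_k)^{1/K}$. The link extends to $\mathbb R_+^K$ as a supremum of tangent planes.

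### 3.2 Why the Problem Is Not Low-dimensional

A bounded convex function of $K$ variables can be minimized to accuracy $\varepsilon$ with $\mathrm{poly}(K,\log(1/\varepsilon))$ exact values (Nemirovski and Yudin, 1983). This fails for $\mathcal F$.

**Proposition 1.** *Let $K$ be even and $n=2^{K/2}$. There are $K$ convex surrogates for which every algorithm that finds, for each $f\in\mathcal F$, a model with error below $1/n$ with probability at least $1/2$ needs at least $n/2-1$ exact values of $f$ in the worst case.*

Thus no query-preserving reduction to a convex problem in $\mathrm{poly}(K)$ variables exists.

### 3.3 High-level Approach

We use two weaker properties. The first is that $\exp(\tilde O(K))$ fixed models suffice as comparators. The second is that subgradients are low-dimensional at each individual point.

Say that a family of convex functions on a convex set $\mathcal C$ has **rank at most $K$** if, for every $x\in\mathcal C$, there is a $K\times d$ matrix $J_x$ such that each member $f$ has a vector $w_f\in\mathbb R^K$ with

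$$f(x')\ge f(x)+w_f^\top J_x(x'-x)\qquad\text{for all }x'\in\mathcal C.\tag{1}$$

No continuity of $x\mapsto J_x$ is required. Adding constants to the functions preserves the property.

**Observation 1.** *$\mathcal F$ has rank at most $K$ on the relative interior of $\Theta$.*

## 4. Reweighting Anchor Models

Fix $T\ge2$ and $\delta\in(0,1)$, and set

$$L=2\log(2T),\qquad\gamma=2^{-60}K^{-4}L^{-6},\qquad W=16\sqrt{L/\gamma},\qquad\alpha=\frac1{10WT}.$$

Thus $W=O(K^2\log^{7/2}(2T))$. We have not optimized constants.

### 4.1 Anchors and Probes

**Lemma 2.** *There are $N\le(1+4KT)^K$ anchors $\theta_1,\dots,\theta_N$ in the relative interior of $\Theta$, with convex hull $\mathcal C$, and a finite set $\mathcal A\subseteq\mathcal C$ containing them, such that:*

1. *For each $\theta\in\Theta$, some anchor satisfies $f(\theta_i)\le f(\theta)+2/T$ for all $f\in\mathcal F$.*
2. *For each $x\in\mathcal C$, some $a(x)\in\mathcal A$ satisfies $|f(a(x))-f(x)|\le\alpha$ for all $f\in\mathcal F$.*

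The size of $\mathcal A$ does not affect the regret. For $M\in[0,1]^{\mathcal A}$, define

$$\operatorname{dist}(M)=\inf_{f\in\mathcal F}\max_{a\in\mathcal A}|M(a)-f(a)|.$$

This function is continuous, and it is convex because $\mathcal F$ is convex.

### 4.2 Choosing the Probe and the Update Together

Given positive weights $P$ on the anchors, the learner chooses a distribution $\pi$ on $\mathcal A$. It also chooses, for each probe $a$ and binary outcome $o$, the distribution $Q^{a,o}$ on anchors that it will use next. All these distributions have positive entries. Against an anchor $i$ and a metric $M\in[0,1]^{\mathcal A}$, the choice has cost

$$\begin{aligned}\Psi_P(\pi,Q;i,M)={}&\eta\Big(\sum_a\pi_aM(a)-M(\theta_i)-5W\operatorname{dist}(M)\Big)\\&+\sum_a\pi_a\left(M(a)\sqrt{\frac{P_i}{Q^{a,1}_i}}+(1-M(a))\sqrt{\frac{P_i}{Q^{a,0}_i}}\right)-1.\end{aligned}$$

A small cost means that regret against an anchor must be matched by growth in its weight.

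> **Algorithm 1: Anchor Reweighting**
>
> Set $G=\log(2N^{3/2}/\delta)$, $\eta=W^{-1}\sqrt{2G/T}$, and let $P^1$ be uniform.
>
> For $t=1,\dots,T$:
>
> 1. Choose $(\pi^t,Q)$ with $\max_{i,M}\Psi_{P^t}(\pi^t,Q;i,M)\le\eta^2W^2/2+6\eta/T$.
> 2. Play $\theta^t\sim\pi^t$, observe $Y_t$, and draw $o_t\sim\mathrm{Bernoulli}(Y_t)$.
> 3. Set $P^{t+1}=Q^{\theta^t,o_t}$.

After a change of variables, Step 1 is a finite-dimensional convex problem. It uses no metric evaluations.

### 4.3 Regret Guarantee

**Theorem 3 (Dimension-free regret).** *Step 1 is always feasible. Against every adaptive adversary, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le2W\sqrt{GT}+6W\sum_{t=1}^T\bar\epsilon_t+8=\tilde O\Big(K^{5/2}\sqrt T+K^2\sum_{t=1}^T\bar\epsilon_t\Big).$$

*Here $\tilde O$ hides only universal constants and logarithms of $K$, $T$ and $1/\delta$.*

**Corollary 4 (Global optimization of a fixed metric).** *Suppose $M_t=M$ for all $t$, where $|M-f|\le\bar\epsilon$ for some $f\in\mathcal F$. With probability at least $1-\delta$, the model $\hat\theta=T^{-1}\sum_t\theta^t$ satisfies*

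$$M(\hat\theta)-\inf_\Theta M\le\tilde O\big(K^{5/2}/\sqrt T+K^2\bar\epsilon\big).$$

**Remark 1 (Lower bounds).** Take $\Theta$ inside the probability simplex of $\mathbb R^K$ and $\boldsymbol\ell(\theta)=\theta$. Adding a large multiple of $\sum_ku_k-1$ makes any Lipschitz function of $u$ monotone without changing it on $\Theta$. Our problem therefore contains Lipschitz bandit convex optimization in dimension $K-1$. In particular, the $\Omega(K\sqrt T)$ bound for linear losses (Dani et al., 2008) shows that the exponent of $T$ is optimal.

**Remark 2 (Convexity of the link).** If $\psi$ is only monotone, the same construction contains Lipschitz bandits in dimension $K-1$. Their optimal regret exponent is $K/(K+1)$ (Kleinberg et al., 2008). An assumption beyond monotonicity is therefore necessary.

**Remark 3 (Other classes).** Apart from Observation 1 and Lemma 2(1), the proof does not use the form $\psi\circ\boldsymbol\ell$. For any convex class of $[0,1]$-valued convex functions of rank at most $K$, it gives regret $\tilde O(K^2\sqrt{T\log N})$ against any $N\ge2$ fixed points in the relative interior of $\Theta$.

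The proof of Theorem 3 has two parts. We first show that, under any prior on the metric, some distribution of probes has small regret relative to the information it gives. Minimax duality and a supermartingale argument then give the adversarial bound.

## 5. Exploration Techniques

In the following result, $H$ represents a prediction of the loss and $F_i$ an alternative under which $x_i$ is a good model.

**Theorem 5 (Exploration inequality).** *Let $H,F_1,\dots,F_n$ be a family of continuous convex functions of rank at most $K$ on $\operatorname{conv}\{x_1,\dots,x_n\}$. Suppose $0<\lambda\le H\le1$ on this set and $F_i(x_i)\le0$ for all $i$. Let $L\ge\max\{2,2\log(1/\lambda)\}$ and $\gamma=2^{-60}K^{-4}L^{-6}$. Then, for every probability vector $\mu$, there is a point $x$ in the hull with*

$$\sum_i\mu_i\big(F_i(x)-H(x)\big)^2\ge\gamma\lambda H(x).\tag{2}$$

The factor $H(x)$ is what leads to $\sqrt T$ regret: a costly probe is proportionally more informative, so it can be played rarely. We construct $x$ through three extremal choices.

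### 5.1 Choosing a Base Mixture

We first reweight $\mu$ toward points with a large predicted loss, stopping when the loss grows more slowly than the change of weights.

For a probability vector $\nu$, restrict indices to its support and write

$$\mathbb Ez=\sum_i\nu_iz_i,\qquad\langle z,v\rangle=\mathbb E[zv],\qquad\|z\|^2=\langle z,z\rangle.$$

Let $H_0=H(\sum_i\nu_ix_i)$. For non-zero $z\ge0$ and $F\in\{H,F_1,\dots,F_n\}$, put

$$x(z)=\frac{\sum_i\nu_iz_ix_i}{\mathbb Ez},\qquad\hat F(z)=\frac{\mathbb Ez}{H_0}\,F(x(z)).$$

**Lemma 6.** *There are $\nu$ and $b\ge1$ such that $\nu\le b\mu$, $H_0\ge\lambda b/e$, and*

$$\hat H(\mathbf 1)=1,\qquad\hat H(z)\le(\mathbb Ez)^{1/L}\|z\|_\infty^{1-1/L}\quad\text{for all non-zero }z\ge0.\tag{3}$$

### 5.2 A Point Where Finite Differences Work

Fix this $\nu$. Set $\rho=1/(4L)$ and $\Lambda=32/\rho$, and choose

$$z^*\in\operatorname*{argmax}_{\|z-\mathbf 1\|_\infty\le\rho}\ \hat H(z)-\Lambda\|z-\mathbf 1\|^2.$$

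At $z^*$, a paraboloid touches $\hat H$ from above. This device, familiar from viscosity solutions (Crandall et al., 1992), replaces a smoothness assumption.

Apply (1) at $x^*=x(z^*)$ and record the values of each tangent at the points $x_i$:

$$g_i^F=\frac{F(x^*)+w_F^\top J_{x^*}(x_i-x^*)}{H_0}.$$

Then

$$\hat F(z)\ge\langle g^F,z\rangle,\qquad\hat F(z^*)=\langle g^F,z^*\rangle,\qquad g_i^{F_i}\le0.\tag{4}$$

**Lemma 7.** *Let $I=\{i:|z_i^*-1|\le\rho/2\}$ and $B=\{i:g_i^H\ge\rho\}$. Then $\nu(I)\ge7/8$ and $\nu(B)\ge1/2$. Every $v$ supported on $I$ with $\|v\|_\infty\le\rho/2$ satisfies*

$$\hat H(z^*+v)\le\langle g^H,z^*+v\rangle+2\Lambda\|v\|^2.\tag{5}$$

For at least half of the alternatives, weighted by $\nu$, the tangents of $F_i$ and $H$ thus disagree at $x_i$.

### 5.3 Well-conditioned Perturbations

Each $g_i^F$ is a linear function, depending only on $F$, of

$$\phi_i=(1,J_{x^*}(x_i-x^*))\in\mathbb R^{K+1}.$$

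The disagreement can therefore be detected along at most $K+1$ directions. We choose them with the following form of a lemma of Lewis (1978). Here $|\cdot|$ is the Euclidean norm.

**Lemma 8.** *There are $1\le k\le K+1$, directions $v^1,\dots,v^k$ supported on $I$, and vectors $\xi_i\in\mathbb R^k$ for $i\in I$, such that*

$$\|v^j\|_\infty\le1,\qquad\|v^j\|^2\le1/k,\qquad\sum_{i\in I}\nu_i|\xi_i|=k.$$

*Moreover, every vector $g$ of the form $g_i=w^\top\phi_i$ satisfies $g_i=\sum_j\xi_{ij}\langle g,v^j\rangle$ for $i\in I$.*

The point in Theorem 5 will be $x(z^*)$ or one of the points $x(z^*\pm sv^j)$, for a suitable step $s$.

### 5.4 Handling the Slack

We now return to the parameters, anchors and probes of Section 4.

**Lemma 9 (Regret versus information).** *Let $p$ be a distribution on the anchors and $M_1,\dots,M_N\in[0,1]^{\mathcal A}$. Define*

$$\bar M=\sum_ip_iM_i,\qquad R(a)=\bar M(a)-\sum_ip_iM_i(\theta_i),\qquad V(a)=\sum_ip_i\big(M_i(a)-\bar M(a)\big)^2.$$

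*Some distribution $\pi$ on $\mathcal A$ satisfies*

$$\mathbb E_\pi R\le W\sqrt{\mathbb E_\pi V}+5W\sum_ip_i\operatorname{dist}(M_i)+5/T.$$

## 6. Discussion

For monotone convex links, $K$ convex surrogates remove the number of model parameters from the statistical cost of black-box optimization. This holds even though the surrogate profiles cannot be perturbed freely and the problem has no low-dimensional convex reformulation.

We have not determined the optimal power of $K$. For ordinary convex bandits in dimension $K$, Rajaraman and Han (2026) prove a lower bound of order $K^{4/3}\sqrt T$ under Gaussian noise. Obozov et al. (2027, Table 2) report recent lower bounds of order $K^{3/2}\sqrt T$ for changing losses. Our bound is a factor of $K$ above the latter, up to logarithms. It also remains open whether our guarantee can be achieved in polynomial time, and whether it extends to pseudo-convex links such as the F-measure.

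## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\Theta$ be the probability simplex with coordinates indexed by $\{0,1\}^{K/2}$. For each bit position $j$ and $c\in\{0,1\}$, take the surrogate $\ell_{j,c}(\theta)=\max\{\theta_i:i_j=c\}$. For each index $y$, the function

$$f_y(\theta)=\max_j\ell_{j,1-y_j}(\theta)=\max_{i\ne y}\theta_i$$

belongs to $\mathcal F$ and has minimum zero. It equals $H(\theta)=\max_i\theta_i\ge1/n$ unless $y$ is the unique largest coordinate of $\theta$.

Fix the random seed of an algorithm making at most $q$ queries, and answer them with $H$. At most $q+1$ indices are the unique largest coordinate of a query or of the output. For every other $y$, the run on $f_y$ is identical and has error at least $1/n$. The success probability for a uniform $y$ is therefore at most $(q+1)/n$. ∎

This example also shows why Theorem 5 must allow costly probes. With uniform $\mu$ and $\lambda=1/n$, the left side of (2) is at most $\lambda H(x)^2$. So (2) requires $H(x)\ge\gamma$, although $\min H=2^{-K/2}$.

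### A.2 Proofs of Observation 1 and Lemma 2

**Observation 1.** At a relative interior point $x$, choose a subgradient of each $\ell_k$ and use these as the rows of $J_x$. Extend $\psi$ to $\mathbb R^K$ by $u\mapsto\psi(u_+)$. The extension is finite, convex and non-decreasing, so it has a subgradient $w\ge0$ at $\boldsymbol\ell(x)$. Hence

$$\psi(\boldsymbol\ell(x'))-\psi(\boldsymbol\ell(x))\ge w^\top(\boldsymbol\ell(x')-\boldsymbol\ell(x))\ge w^\top J_x(x'-x).\qquad∎$$

**Lemma 2.** Let $\mathcal V=\operatorname{conv}\boldsymbol\ell(\Theta)$. If it is a point, one anchor suffices. Otherwise, John's ellipsoid theorem gives affine coordinates on its affine hull in which $\mathcal V$ contains the closed unit ball and lies in the ball of radius $2K$. By comparing volumes, a maximal $1/T$-separated subset of $\mathcal V$ has at most $(1+4KT)^K$ points.

Let $u=\boldsymbol\ell(\theta)$. In these coordinates $(1-1/T)u\in\mathcal V$, so some net point has the form $u'=(1-1/T)u+u''/T$ with $u''$ in the unit ball. Every admissible link is at most one on $\mathcal V$ by convexity, and is non-negative at $u$. Thus $\psi(u')\le\psi(u)+1/T$.

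Write each net point as a convex combination of surrogate profiles, and let $\theta'$ be the same combination of the corresponding models. Then $\boldsymbol\ell(\theta')\le u'$, so $\psi(\boldsymbol\ell(\theta'))\le\psi(u')$. Move $\theta'$ a fraction $1/T$ of the way toward a fixed relative interior point of $\Theta$. The resulting anchor is in the relative interior, and each $f\in\mathcal F$ increases by at most $1/T$. This proves part 1.

The hull $\mathcal C$ is compact and lies in the relative interior. For some $r_0>0$, its $r_0$-neighborhood in the affine hull of $\Theta$ is contained in $\Theta$. Every convex function from $\Theta$ to $[0,1]$ is therefore $1/r_0$-Lipschitz on $\mathcal C$. An $\alpha r_0$-net of $\mathcal C$, together with the anchors, proves part 2. ∎

### A.3 Proof of Lemma 6

Discard indices with $\mu_i=0$. For a probability vector $q$, write $b(q)=\max_iq_i/\mu_i$ and $H[q]=H(\sum_iq_ix_i)$. Let $\nu$ maximize the continuous function

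$$q\mapsto H[q]/b(q)^{1-1/L},$$

and set $b=b(\nu)$. Comparing with $q=\mu$ gives $1\ge H_0\ge\lambda b^{1-1/L}$. Since $L\ge2$, we have $b\le\lambda^{-2}$. Since $L\ge2\log(1/\lambda)$, this gives $b^{1/L}\le e$, and hence $H_0\ge\lambda b/e$.

If $q\le t\nu$, then $b(q)\le tb$, and maximality gives $H[q]\le t^{1-1/L}H_0$. Taking $q_i=\nu_iz_i/\mathbb Ez$ and $t=\|z\|_\infty/\mathbb Ez$ proves (3). ∎

### A.4 Proof of Lemma 7

By (3), $\hat H(z^*)\le1+\rho$. Comparison with $z=\mathbf 1$ gives

$$\hat H(z^*)\ge1+\Lambda\|z^*-\mathbf 1\|^2.$$

Thus $\|z^*-\mathbf 1\|^2\le\rho^2/32$, and Markov's inequality gives $\nu(I^c)\le1/8$.

By (4) and (3), $\langle g^H,\mathbf 1_B\rangle\le\nu(B)^{1/L}$. This also holds when $B$ is empty. Therefore

$$1\le\hat H(z^*)=\langle g^H,z^*\rangle\le(1+\rho)\,\mathbb E[(g^H)_+]\le(1+\rho)\big(\rho+\nu(B)^{1/L}\big).$$

It follows that $\nu(B)^{1/L}\ge1-2\rho=1-1/(2L)$. Bernoulli's inequality gives $\nu(B)\ge1/2$.

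For $v$ as in the statement, both $z^*+v$ and $z^*-v$ are feasible in the definition of $z^*$. Adding the two optimality inequalities gives

$$\hat H(z^*+v)+\hat H(z^*-v)\le2\hat H(z^*)+2\Lambda\|v\|^2.$$

Substituting $\hat H(z^*-v)\ge\langle g^H,z^*-v\rangle$ and $\hat H(z^*)=\langle g^H,z^*\rangle$ proves (5). ∎

### A.5 Proof of Lemma 8

Identify the span of the non-zero vectors $(\phi_i)_{i\in I}$ with $\mathbb R^k$. Minimize

$$\sum_{i\in I}\nu_i|A\phi_i|-\log|\det A|$$

over invertible $k\times k$ matrices. The first term is a norm of $A$, so the objective diverges as $A$ becomes unbounded or singular. A minimizer therefore exists.

Put $\xi_i=A\phi_i$ and $v_i=\xi_i/|\xi_i|$. Differentiating along $(\mathrm{Id}+tE)A$ at $t=0$, for an arbitrary matrix $E$, gives

$$\sum_{i\in I}\nu_iv_i\xi_i^\top=\mathrm{Id}.\tag{6}$$

Taking traces yields $\sum_{i\in I}\nu_i|\xi_i|=k$.

Multiplying $A$ on the left by an orthogonal matrix preserves optimality. Every real symmetric matrix is orthogonally similar to one with constant diagonal. We may thus assume that $\sum_{i\in I}\nu_iv_iv_i^\top$ has all diagonal entries equal to $\nu(I)/k\le1/k$.

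Let $v^j$ collect the $j$th coordinates of the $v_i$, with zeros outside $I$. The two norm bounds follow. Finally, if $g_i=w^\top\phi_i$, then $g_i=\xi_i^\top w'$ on $I$ for some $w'$, and (6) gives $\langle g,v^j\rangle=w'_j$. ∎

### A.6 Proof of Theorem 5

Set $s=\rho^2/(3072\sqrt k)\le\rho/2$ and $D_i=\hat F_i-\hat H$. Let $\sigma$ be the largest value of $(\sum_i\nu_iD_i(z)^2)^{1/2}$ over the points $z^*$ and $z^*\pm sv^j$, $j=1,\dots,k$. We will bound $\sigma$ from below.

**Bounding the directional errors.** Define $e_{ij}=\langle g^{F_i}-g^H,v^j\rangle$. By (4), (5) and Lemma 8,

$$D_i(z^*\pm sv^j)\ge D_i(z^*)\pm se_{ij}-2\Lambda s^2/k.$$

Using both signs,

$$|e_{ij}|\le\frac{|D_i(z^*)|+|D_i(z^*+sv^j)|+|D_i(z^*-sv^j)|}{s}+\frac{2\Lambda s}{k}.$$

Put $\tau=3\sigma/s+2\Lambda s/k$ and $e_i=(e_{i1},\dots,e_{ik})$. The triangle inequality in $L_2(\nu)$ gives $\sum_i\nu_ie_{ij}^2\le\tau^2$ for each $j$. Hence $\sum_i\nu_i|e_i|^2\le k\tau^2$.

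**Choosing an alternative.** By Markov's inequality, the indices with $|e_i|>3\sqrt k\,\tau$ have mass at most $1/9$, and those in $I$ with $|\xi_i|>8k$ have mass at most $1/8$. Also $\nu(I^c)\le1/8$. These masses sum to less than $1/2\le\nu(B)$, so some $i\in B\cap I$ satisfies $|e_i|\le3\sqrt k\,\tau$ and $|\xi_i|\le8k$.

For this $i$, apply Lemma 8 to $g^{F_i}-g^H$. Since $g_i^{F_i}\le0$,

$$\rho\le g_i^H-g_i^{F_i}=-\xi_i^\top e_i\le24k^{3/2}\tau=\frac{72k^{3/2}\sigma}{s}+48\sqrt k\,\Lambda s.$$

The last term equals $\rho/2$. Using $k\le2K$ and $\rho=1/(4L)$, we obtain

$$\sigma\ge\frac{\rho s}{144k^{3/2}}\ge\frac{\rho^3}{2^{19}k^2}\ge2^{-27}K^{-2}L^{-3}.$$

**Returning to $\mu$.** Let $z$ attain $\sigma$, and put $x=x(z)$. We have $1-\rho\le\mathbb Ez\le2$, and (3) gives

$$H(x)\le H_0\frac{1+\rho}{1-\rho}\le2H_0.$$

By Lemma 6,

$$\sum_i\mu_i\big(F_i(x)-H(x)\big)^2\ge\frac{H_0^2\sigma^2}{4b}\ge\frac{\sigma^2}{8e}\,\lambda H(x)\ge\gamma\lambda H(x).\qquad∎$$

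### A.7 Proof of Lemma 9

Choose $f_i\in\mathcal F$ within $\operatorname{dist}(M_i)+\alpha$ of $M_i$ on $\mathcal A$. Put $\delta_i=\operatorname{dist}(M_i)+2\alpha$ and $\bar\delta=\sum_ip_i\delta_i$. By Lemma 2,

$$|M_i(a(x))-f_i(x)|\le\delta_i\qquad\text{for all }x\in\mathcal C.$$

Let $h=\sum_ip_if_i\in\mathcal F$, let $x_0$ minimize $h$ on $\mathcal C$, and define

$$m=h(x_0),\qquad r_i=m-f_i(\theta_i),\qquad r=\sum_ip_ir_i.$$

Then

$$R(a(x))\le h(x)-m+r+2\bar\delta.\tag{7}$$

**Small gap.** If $r\le4W\bar\delta+4/T$, play $a(x_0)$. By (7) and $W\ge2$,

$$R(a(x_0))\le5W\bar\delta+4/T=5W\sum_ip_i\operatorname{dist}(M_i)+5/T.$$

**Large gap.** Suppose $r>4W\bar\delta+4/T$. Indices with $r_i\le\max\{r/4,W\delta_i\}$ contribute at most $r/4+W\bar\delta\le r/2$ to $\sum_ip_ir_i$. Divide the remaining indices according to the intervals $r_i\in(\lambda,2\lambda]$, where $\lambda=2^jr/4$ and $j\ge0$.

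Since $r_i\le1$ and $r/4>1/T$, there are at most $\lceil\log_2T\rceil\le L$ non-empty groups. One group $S$ contributes at least $r/(2L)$. For this group,

$$p(S)\lambda\ge\frac r{4L},\qquad\delta_i+\bar\delta\le\frac{3\lambda}W\le\frac{\sqrt\gamma\,\lambda}2\quad(i\in S).\tag{8}$$

Apply Theorem 5 to the anchors in $S$, with

$$H=h-m+\lambda,\qquad F_i=f_i-m+\lambda,\qquad\mu=p(\cdot\mid S).$$

The rank condition follows from Observation 1. We have $F_i(\theta_i)=\lambda-r_i<0$. We also have $\lambda\le H\le1$, because $\lambda<r_i\le m$ for $i\in S$. Finally, $L\ge\max\{2,2\log(1/\lambda)\}$ because $T\ge2$ and $\lambda>1/T$.

The theorem gives a point $x$ at which $(f_i(x)-h(x))_{i\in S}$ has $L_2(\mu)$ norm at least $\sqrt{\gamma\lambda H(x)}\ge\sqrt\gamma\,\lambda$. By (8), the norm of $(M_i(a(x))-\bar M(a(x)))_{i\in S}$ is at least $\tfrac12\sqrt{\gamma\lambda H(x)}$. Consequently,

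$$V(a(x))\ge\frac{p(S)\gamma\lambda H(x)}4\ge\frac{\gamma rH(x)}{16L}.$$

Play $a(x)$ with probability $r/(4H(x))\le1$, and play $a(x_0)$ otherwise. Then

$$\mathbb E_\pi V\ge\frac{\gamma r^2}{64L}=\Big(\frac{2r}W\Big)^2,$$

while (7) gives $\mathbb E_\pi R\le r/4+r+2\bar\delta\le2r$. ∎

### A.8 Proofs of Theorem 3 and Corollary 4

**Feasibility of Step 1.** We use Sion's (1958) theorem in the following form. For a continuous convex-concave function on a product of convex sets, the infimum and supremum can be exchanged if one of the sets is compact.

Replace $Q^{a,o}$ by $U^{a,o}=\pi_aQ^{a,o}$. The variables $(\pi,U)$ range over a convex set. The cost is convex in them, since $\pi_a^{3/2}(U_i^{a,o})^{-1/2}$ is the perspective of the convex function $u\mapsto u^{-1/2}$.

For the adversary, use a probability vector $p$ and vectors $m_i\in[0,p_i]^{\mathcal A}$, which range over a compact convex set. Consider

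$$\sum_ip_i\Psi_P(\pi,Q;i,m_i/p_i),\tag{9}$$

where terms with $p_i=0$ are zero. Since $\Psi_P$ is continuous and concave in $M$ on a compact cube, (9) is continuous and concave in $(p,m)$. Its maximum is $\max_{i,M}\Psi_P$. It therefore suffices to bound the infimum of (9) for fixed $p$ and $M_i=m_i/p_i$, with $M_i$ arbitrary when $p_i=0$.

Take $\pi$ from Lemma 9 and use the posterior updates

$$Q_i^{a,1}=\frac{p_iM_i(a)}{\bar M(a)},\qquad Q_i^{a,0}=\frac{p_i(1-M_i(a))}{1-\bar M(a)}.$$

If a denominator is zero, choose that update arbitrarily. Zero entries are handled by mixing $\pi$ and each update with the uniform distribution and letting the mixing weight tend to zero. This is valid because every term of (9) with a zero posterior entry has coefficient zero.

For a fixed probe $a$, the $p$-average of the square-root terms is $\sum_i\sqrt{P_ip_i}\,c_i$, where

$$c_i=\sqrt{M_i(a)\bar M(a)}+\sqrt{(1-M_i(a))(1-\bar M(a))}.$$

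Write $M_i(a)=\sin^2\varphi$ and $\bar M(a)=\sin^2\varphi'$ with angles in $[0,\pi/2]$. Then $c_i=\cos(\varphi-\varphi')$ and $M_i(a)-\bar M(a)=\sin(\varphi-\varphi')\sin(\varphi+\varphi')$. Hence $c_i^2\le1-(M_i(a)-\bar M(a))^2$. By Cauchy–Schwarz,

$$\sum_i\sqrt{P_ip_i}\,c_i\le\sqrt{1-V(a)}\le1-V(a)/2.$$

Lemma 9 now bounds (9) by

$$\eta W\sqrt{\mathbb E_\pi V}-\tfrac12\mathbb E_\pi V+\frac{5\eta}T\le\frac{\eta^2W^2}2+\frac{5\eta}T.$$

This is strictly below the threshold in Step 1, which is therefore feasible.

**Regret against the anchors.** Define

$$X_{t,i}=\sum_a\pi_a^tM_t(a)-M_t(\theta_i)-5W\bar\epsilon_t-\frac{\eta W^2}2-\frac6T.$$

Let $\mathbb E_t$ condition on the past and on the adversary's choices in round $t$. These determine $X_{t,i}$. Given also $\theta^t=a$, the bit $o_t$ has mean $M_t(a)$. Since $\operatorname{dist}(M_t)\le\bar\epsilon_t$, Step 1 implies

$$\mathbb E_t\sqrt{P_i^t/P_i^{t+1}}\le1-\eta X_{t,i}\le e^{-\eta X_{t,i}}.$$

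Thus $\sqrt{P_i^1/P_i^{t+1}}\exp(\eta\sum_{t'\le t}X_{t',i})$ is a non-negative supermartingale starting at one. As $P_i^1=1/N$ and $P_i^{T+1}\le1$, the expectation of $\exp(\eta\sum_tX_{t,i})$ is at most $\sqrt N$.

Markov's inequality and a union bound give $\max_i\sum_tX_{t,i}\le G/\eta$ with probability at least $1-\delta/2$. On this event, every anchor satisfies

$$\sum_t\Big(\sum_a\pi_a^tM_t(a)-M_t(\theta_i)\Big)\le W\sqrt{2GT}+5W\sum_t\bar\epsilon_t+6.$$

**Regret against all models.** By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_t\Big(M_t(\theta^t)-\sum_a\pi_a^tM_t(a)\Big)\le\sqrt{GT/2}.$$

Lemma 2(1) gives

$$\min_i\sum_tM_t(\theta_i)\le\inf_{\theta\in\Theta}\sum_tM_t(\theta)+2+2\sum_t\bar\epsilon_t.$$

Adding the last three inequalities and using $W\ge2$ proves Theorem 3.

For Corollary 4, convexity of $f$ gives

$$M(\hat\theta)\le\frac1T\sum_tf(\theta^t)+\bar\epsilon\le\inf_\Theta M+\frac{\mathrm{Reg}_T}T+2\bar\epsilon.\qquad∎$$
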